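# Wide Networks, Sobolev Kernels and Uniform Error over Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that infinitely wide deep ReLU networks, trained by gradient flow, learn Hölder functions at the minimax rate in the uniform norm. The inputs lie on a closed submanifold of a sphere, and the rate depends on its intrinsic dimension only. The same holds for every kernel that is positive definite on spheres of all dimensions and has a Sobolev native space on one of them. We also treat ridge regression and Gaussian process posteriors. We first characterise these kernels through the tails of their Schoenberg sequences. We then show that the inverse of the kernel operator almost commutes with smooth even functions, which localises the estimator on every regular design. Finally, we prove a converse. On the sphere, no infinitely smooth kernel of this class attains the minimax rate, under any deterministic tuning whose effective dimension is at most $n/\log^2 n$. This covers tanh, GELU and softplus networks.

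## 1 Introduction

Our purpose is to determine whether kernel methods, and infinitely wide networks in particular, learn a Hölder function at the best possible rate at all inputs simultaneously. We observe

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the inputs are independent draws from a $d$-dimensional manifold and the errors are independent $N(0,\sigma^2)$ variables, $\sigma>0$, independent of the inputs. If $f$ has Hölder smoothness $s$, the minimax error is of order $n^{-s/(2s+d)}$ at a point and $(\log n/n)^{s/(2s+d)}$ in the uniform norm (Stone, 1980, 1982). Local polynomial estimators attain these rates because they are local by construction. A trained network has no such built-in locality. Does it attain them too, and does the answer depend on the activation?

### 1.1 Motivation: Networks, Kernels and Worst-Case Error

In the limit of infinite width, training a network amounts to gradient flow with its neural tangent kernel (Jacot et al., 2018). For ReLU and related activations, the native space (reproducing kernel Hilbert space) of this kernel on a sphere is a Sobolev space (Bietti and Bach, 2021; Chen and Xu, 2021; Holzmüller and Schölpple, 2026). This fact leads to optimal rates in mean square. When the test input is chosen adversarially on the data manifold, the relevant loss is the uniform norm.

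Uniform bounds for general kernel methods are available under source conditions (Fischer and Steinwart, 2020; Cheng et al., 2026). For Sobolev kernels, these conditions place $f$ in an $L^2$-Sobolev ball. Over such a ball of order $s$, the exponent of the uniform rate is at most $(s-d/2)/(2s)$. This is always smaller than $s/(2s+d)$, and for Lipschitz functions in dimension $d\ge2$ it gives no rate at all. Hou and Li (2026) work directly with Hölder classes. They show that ridge regression is optimal in Sobolev losses for every kernel with the appropriate native space, and that norm equivalence alone does not give the endpoint analogue.

Sharp uniform estimates are known for kernels with further structure. Examples are univariate splines (Nychka, 1995; Eggermont and LaRiccia, 2006), kernels with uniformly bounded eigenfunctions (Yang et al., 2017), and interpolation with kernels that invert a differential operator (Hangelbroek et al., 2010, 2012). The inverse of a deep neural kernel is in general not a differential operator, and its eigenfunctions on a manifold are unknown. To our knowledge, the question above has remained open even for the uniform distribution on a sphere.

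### 1.2 Contribution

The further structure that we use is positive definiteness in every dimension, which neural kernels have automatically.

**Native Spaces and Schoenberg Tails.** Such a kernel has a Sobolev native space if and only if the even and odd tails of its power series decay at the same power rate. No regularity of the individual coefficients is needed.

**Uniform Stability.** For these kernels, ridge regression and gradient flow have bounded Lebesgue constants on every regular design. So does interpolation at quasi-uniform nodes.

**Optimal Rates.** Both estimators attain Stone's rates, with no extra logarithm. The design density need only be bounded above and below, for $s$ up to an explicit threshold. If the density is smooth, gradient flow is optimal for every $s>0$.

**A Converse.** On the sphere, and under the restriction on tuning stated in the abstract, optimality forces a doubling condition on the eigenvalues. This excludes all infinitely smooth kernels in the class.

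Section 2 collects the background. Section 3 characterises the Sobolev kernels and describes their inverses. Section 4 contains the localisation estimate and the main theorems, and Section 5 applies them to three families of kernels. Section 6 discusses their scope. The longer proofs are in the Appendix.

## 2 Background

Let $\mathbb S^D\subset\mathbb R^{D+1}$ be the unit sphere. We write $\Psi_\infty$ for the class of functions

$$\psi(t)=\sum_{j\ge0}b_jt^j,\qquad b_j\ge0,\qquad \sum_jb_j<\infty .$$

By Schoenberg (1942), these are exactly the continuous functions for which $K(x,y)=\psi(x^\top y)$ is positive definite on every sphere. The even and odd tails of the Schoenberg sequence $(b_j)$ are

$$B_e(N)=\sum_{j\ge N,\ j\equiv e}b_j,\qquad e\in\{0,1\},$$

where congruences are always modulo 2. Constants, including those in $\lesssim$ and $\asymp$, may depend on the kernel, the manifold and the other fixed parameters. They do not depend on the sample size, the tuning or the target.

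### 2.1 Harmonic Analysis and Projection

With respect to the uniform probability measure on $\mathbb S^D$, the kernel $K$ acts on spherical harmonics of degree $m$ with eigenvalue

$$\widehat\psi_m=\sum_{j\ge m,\ j\equiv m}b_j\pi_{j,m},\qquad 
\pi_{j,m}=\frac{\Gamma(\frac{D+1}2)\,j!}{2^j\,(\frac{j-m}2)!\;\Gamma(\frac{j+m+D+1}2)}. \tag{1}$$

Up to normalisation, this is the projection formula of Hubbert et al. (2023, Proposition 4.1); see also Bingham (1973) and Azevedo and Menegatto (2014). We put $\pi_{j,m}=0$ for $j<m$. The native space is norm equivalent to the Sobolev space $H^a(\mathbb S^D)$ exactly when $\widehat\psi_m\asymp(1+m)^{-2a}$.

Stirling's formula gives $\pi_{j,e}\asymp(1+j)^{-D/2}$ for $j\equiv e\in\{0,1\}$. Moreover, for $j\ge m$,

$$\frac{\pi_{j,m+2}}{\pi_{j,m}}=\frac{j-m}{j+m+D+1}.$$

This ratio is at most $1-(m+1)/(j+1)$. For $j>m$, its inverse is at most $1+(D+1)(m+1)/(j-m)$. Multiplying these bounds, we find for $m\le m'$ and $j\equiv m\equiv m'$ that

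$$\pi_{j,m'}\le\pi_{j,m}\exp\Big(-\frac{m'^2-m^2}{4(j+1)}\Big), \tag{2}$$

$$\pi_{j,m'}\ge\pi_{j,m}\exp\Big(-\frac{(D+1)(m'^2-m^2)}{2(j+1)}\Big)\qquad\text{if } j\ge2m'. \tag{3}$$

In particular, $\widehat\psi_{m+2}\le\widehat\psi_m$.

### 2.2 Manifolds and Function Spaces

Let $M\subset\mathbb S^D$ be a smooth compact submanifold without boundary, of dimension $d\ge1$. Let $\omega$ be its normalised volume measure, and put $B(x,\rho)=\{y\in M:|x-y|\le\rho\}$. We identify a function $u$ with the measure $u\omega$, and $\langle\cdot,\cdot\rangle$ denotes the bilinear pairing of distributions and functions.

Since $\psi$ may be singular at $-1$, we call $M$ *admissible* if one of the following holds:

- (a) $K$ is smooth off the diagonal of $M\times M$;
- (b) $M=-M$.

Condition (a) holds for every $M$ if $\psi$ is smooth on $[-1,1)$, and for every $\psi$ if $M$ contains no antipodal pair. The whole sphere satisfies (b).

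For real $a$, let $H^a$ and $\mathcal C^a$ be the Sobolev and Hölder–Zygmund spaces of $M$. For non-integer $a>0$, $\mathcal C^a$ is the usual Hölder space, and for integer $a>0$ it contains that space. An operator has *order* $q$ if it is bounded $H^{a+q}\to H^a$ and $\mathcal C^{a+q}\to\mathcal C^a$ for all $a$.

We use three standard facts on pseudodifferential operators with symbols in $S^q_{1,0}$ (Taylor, 2011, Chapters 7 and 13). They have order $q$. Their commutators with smooth functions have symbols in $S^{q-1}_{1,0}$. If elliptic, they have a parametrix, that is, an inverse modulo smoothing operators, with symbol in $S^{-q}_{1,0}$.

### 2.3 Kernel Estimators

For a finite measure $\tau$, put $T\tau=\int K(\cdot,y)\,d\tau(y)$. For a probability measure $\mu$, put $T_\mu u=T(u\mu)$. This operator is compact on $C(M)$, has spectrum in $[0,\infty)$, and is self-adjoint on $L^2(\mu)$.

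With $\mu=n^{-1}\sum_i\delta_{x_i}$ and $\tau=n^{-1}\sum_iy_i\delta_{x_i}$, our two estimators are

$$\hat f^{\rm ridge}_\lambda=(\lambda+T_\mu)^{-1}T\tau,\qquad 
\hat f^{\rm flow}_\lambda=\int_0^{1/\lambda}e^{-tT_\mu}\,T\tau\,dt .$$

The second is kernel gradient flow on the squared loss, started from zero and stopped at time $1/\lambda$. Each has the form $\hat f_\lambda(x)=\sum_iw_i(x)y_i$, and its *Lebesgue constant* is $\sup_x\sum_i|w_i(x)|$. Diagonalising the Gram matrix gives the crude bound

$$\|\hat f_\lambda\|_\infty\le\psi(1)\lambda^{-1}\Big(n^{-1}\sum_iy_i^2\Big)^{1/2}. \tag{4}$$

## 3 Sobolev Kernels on Spheres and Manifolds

Eigenvalue asymptotics are known when $b_j\sim cj^{-1-\nu}$ (Geifman et al., 2022). We need the opposite direction. The argument is of a classical Tauberian type (cf. Bingham et al., 1987, Section 2.10).

**Proposition 3.1.** *Let $\psi\in\Psi_\infty$ and $\nu>0$. The following are equivalent.*

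1. *For some $D\ge1$, the native space on $\mathbb S^D$ is norm equivalent to $H^{\nu+D/2}(\mathbb S^D)$.*
2. *$B_0(N)\asymp B_1(N)\asymp N^{-\nu}$ for $N\ge1$.*
3. *Statement 1 holds for every $D\ge1$.*

*Proof.* Let $j\equiv m\equiv e$. By (2) and (3),

$$\pi_{j,m}\lesssim(1+j)^{-D/2}e^{-m^2/(4j+4)},\qquad\text{and}\qquad \pi_{j,m}\gtrsim j^{-D/2}\ \text{ if } j\ge m^2\ge4. \tag{5}$$

Suppose that $B_e(N)\lesssim N^{-\nu}$. Dyadic summation gives $\sum_{j<N,\,j\equiv e}b_j(1+j)^{\nu+1}\lesssim N$. For $j<\epsilon m^2$, bound the exponential in (5) by $C((1+j)/m^2)^{D/2+\nu+1}$. For $m^{-2}\le\epsilon\le1$, this yields

$$\widehat\psi_m\le C\epsilon\, m^{-D-2\nu}+C(\epsilon m^2)^{-D/2}B_e(\epsilon m^2), \tag{6}$$

with $C$ independent of $\epsilon$.

Assume Statement 1. By the lower bound in (5), the sum of $b_j$ over $m^2\le j\le16m^2$, $j\equiv m$, is $O(m^{-2\nu})$. Summing over $m=2^i+e$ gives $B_e(N)\lesssim N^{-\nu}$. Then (6), with a small fixed $\epsilon$, gives $B_e(\epsilon m^2)\gtrsim m^{-2\nu}$ for all large $m\equiv e$. Statement 2 follows by monotonicity.

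Assume Statement 2 and take any $D$. The upper bound on $\widehat\psi_m$ is (6) with $\epsilon=1$. For a large fixed $L$,

$$\sum_{N\le j\le LN,\ j\equiv e}b_j\gtrsim N^{-\nu}. \tag{7}$$

With $N=m^2$, this and (5) give the lower bound for $m\ge2$. Monotonicity covers $m=0,1$. Thus Statement 3 holds, and it implies Statement 1. ∎

We say that such a $\psi$ has *index* $\nu$, and we put

$$r=\nu+d/2 .$$

Restrictions of Sobolev kernels to submanifolds are known to have Sobolev native spaces (Fuselier and Wright, 2012). The tail condition gives more. Write $\mathrm{ad}_\phi A=\phi A-A\phi$.

**Proposition 3.2.** *Let $\psi$ have index $\nu$ and let $M$ be admissible. Then $T$ has an inverse $A$ on the distributions on $M$, and:*

1. *$A$ is real and symmetric, has order $2r$, and satisfies $\langle Au,\bar u\rangle\asymp\|u\|_{H^r}^2$.*
2. *For every smooth even function $\phi$ on $\mathbb S^D$ and every $k\ge1$, the operator $\mathrm{ad}_\phi^kA$ has order $2r-k$.*

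*Proof.* See Appendix A. ∎

> **Remark.** For a general kernel, Statement 2 does not follow from knowledge of the native space. Within $\Psi_\infty$ it does, because the coefficients $b_j$ are nonnegative and cannot cancel in (1).

## 4 Quantifying Uniform Error

### 4.1 Localisation

Let $\Lambda\ge1$. A probability measure $\mu$ on $M$ is *$(h,\Lambda)$-regular* if

$$\Lambda^{-1}\rho^d\le\mu(B(x,\rho))\le\Lambda\rho^d\qquad\text{for all }x\in M,\ h\le\rho\le1 .$$

Such a measure may be discrete. The next lemma passes commutator bounds to an inverse, in the manner of Beals (1977) and Jaffard (1990). Multiplication by $\mu$ commutes with multiplication by a function, so the roughness of the design never enters a commutator.

**Lemma 4.1.** *Let $\psi$ have index $\nu$ and let $M$ be admissible. There are $h_0,\beta\in(0,1)$ with the following property. Let $h\le h_0$, and let $\mu$ and $\mu'$ be $(h,\Lambda)$-regular. Let $\gamma\ge1$, and let $\zeta\in\mathbb C$ satisfy $|\zeta|=h^{2r}$ and $|\arg\zeta|\le3\pi/4$. Then $\zeta A+\gamma\mu:H^r\to H^{-r}$ has an inverse $G$, and the functions $g_x=G\delta_x$ satisfy*

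1. *$\int|g_x|\,d\mu'\le C$;*
2. *$\|g_x\|_\infty+\int|g_x|^2\,d\mu'\le Ch^{-d}$;*
3. *$\|g_x-g_{x'}\|_\infty\le Ch^{-2r}|x-x'|^\beta$.*

*The constant $C$ depends only on $\psi$, $M$ and $\Lambda$.*

*Proof.* Let $V$ be $H^r$ with the norm $\|u\|_h^2=\|u\|_2^2+h^{2r}\|u\|^2_{H^r}$, and let $V'$ be its dual. Interpolation and Sobolev embedding give, for $0\le a\le r$ and $\beta=\min(\nu,1)/2$,

$$\|u\|_{H^a}\lesssim h^{-a}\|u\|_h,\qquad\|\delta_x\|_{V'}\lesssim h^{-d/2},\qquad\|\delta_x-\delta_{x'}\|_{V'}\lesssim h^{-r}|x-x'|^\beta. \tag{8}$$

*Step 1: a sampling inequality.* Put $o_hu(x)=\sup_{y\in B(x,h)}|u(y)-u(x)|$. For every $\epsilon>0$,

$$\|o_hu\|_2^2\le\epsilon\|u\|_2^2+C_\epsilon h^{2r}\|u\|_{H^r}^2. \tag{9}$$

For small $h_0$, a partition of unity reduces (9) to $\mathbb R^d$. There, apply Sobolev embedding in $z$ to $\chi(z)(u(x+hz)-u(x))$, where $\chi$ is a cutoff equal to 1 on a large ball, and integrate in $x$. By Plancherel's theorem, the result is at most

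$$C\int|\hat u(\xi)|^2\,\big\|\chi(z)(e^{\mathrm ih\xi\cdot z}-1)\big\|_{H^r_z}^2\,d\xi .$$

The weight is $O(|h\xi|^2)$ for $|h\xi|\le1$ and $O(|h\xi|^{2r})$ otherwise. It is therefore at most $\epsilon+C_\epsilon|h\xi|^{2r}$, which proves (9).

Let $I(x)=h^{-d}\int_{B(x,h)}|u|^2d\mu$, so that $\int I\,d\omega\asymp\int|u|^2d\mu$. Regularity gives

$$|u|^2\le2\Lambda I+2(o_hu)^2,\qquad I\le2\Lambda\big(|u|^2+(o_hu)^2\big).$$

Integrating, and using (9) and Proposition 3.2, we obtain

$$h^{2r}\langle Au,\bar u\rangle+\int|u|^2d\mu\asymp\|u\|_h^2. \tag{10}$$

The same holds for $\mu'$.

*Step 2: inversion.* Let $L=\zeta A+\gamma\mu$. By (10), the real part of $e^{-\mathrm i\arg\zeta/2}\langle Lu,\bar u\rangle$ is at least $c\|u\|_h^2$, uniformly in $\gamma\ge1$. The Lax–Milgram lemma gives $\|G\|_{V'\to V}\le C$. Statements 2 and 3 now follow from (8) and (10).

*Step 3: commutators.* Let $\phi$ be smooth and even, and let $1\le k\le d$, so that $k\le2r$. Then $\mathrm{ad}^k_\phi L=\zeta\,\mathrm{ad}^k_\phi A$. By Proposition 3.2 and (8),

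$$|\langle(\mathrm{ad}_\phi^kL)u,v\rangle|\lesssim h^{2r}\|u\|_{H^{r-k/2}}\|v\|_{H^{r-k/2}}\lesssim h^k\|u\|_h\|v\|_h .$$

Leibniz's rule applied to $LG=\mathrm{Id}$ gives

$$\mathrm{ad}_\phi^kG=-\sum_{l=1}^k\binom kl\,G\,(\mathrm{ad}^l_\phi L)\,(\mathrm{ad}_\phi^{k-l}G).$$

By induction, $\|\mathrm{ad}^k_\phi G\|_{V'\to V}\lesssim h^k$. Since $\phi\delta_x=\phi(x)\delta_x$, we have $(\mathrm{ad}_\phi^dG)\delta_x=(\phi-\phi(x))^dg_x$. Hence

$$\|(\phi-\phi(x))^dg_x\|_h\lesssim h^{d}\,h^{-d/2}.$$

Let $\phi(y)$ run over the entries of $yy^\top$, and put $\varrho(x,y)=\min(|x-y|,|x+y|)$. Then

$$\varrho(x,y)^2=2-2|x^\top y|\le2-2(x^\top y)^2=\|xx^\top-yy^\top\|_F^2 .$$

Using (10) for $\mu'$ and Statement 2, we get

$$\int(1+\varrho(x,y)/h)^{2d}\,|g_x(y)|^2\,d\mu'(y)\lesssim h^{-d}.$$

The set $\{y\in M:\varrho(x,y)\le\rho\}$ is covered by two balls of radius $2\rho$ centred in $M$. Dyadic summation thus gives $\int(1+\varrho/h)^{-2d}d\mu'\lesssim h^d$. Statement 1 follows from the Cauchy–Schwarz inequality. ∎

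### 4.2 Stability and Optimal Rates

**Theorem 4.2.** *Let $\psi$ have index $\nu$ and let $M$ be admissible. Suppose that the empirical measure of $x_1,\dots,x_n$ is $(h,\Lambda)$-regular, with $h\le h_0$. There is $C=C(\psi,M,\Lambda)$ such that:*

1. *For every $\lambda\ge h^{2r}$, both estimators have Lebesgue constant at most $C$.*
2. *If also $|x_i-x_l|\ge h/\Lambda$ for $i\ne l$, then ridge regression with any $\lambda>0$, and kernel interpolation, have Lebesgue constant at most $C$.*

**Theorem 4.3.** *Let $\psi$ have index $\nu$ and let $M$ be admissible. Let the inputs have a measurable density $p$ with respect to $\omega$, bounded away from zero and infinity. Let $s>0$. Assume either that $s<d+2\nu$, or that $p$ is smooth and the estimator is gradient flow. Then, as $n\to\infty$:*

1. *With $\lambda=(\log n/n)^{(d+2\nu)/(d+2s)}$,*
$$\sup_{\|f\|_{\mathcal C^s}\le1}\mathbb E\|\hat f_\lambda-f\|_\infty\lesssim\Big(\frac{\log n}n\Big)^{s/(2s+d)}. \tag{11}$$
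2. *With $\lambda=n^{-(d+2\nu)/(d+2s)}$,*
$$\sup_{\|f\|_{\mathcal C^s}\le1}\ \sup_{x\in M}\mathbb E|\hat f_\lambda(x)-f(x)|\lesssim n^{-s/(2s+d)}. \tag{12}$$
3. *Let $s<d+2\nu$ and take $\lambda$ as in Statement 1. Give $f$ the centred Gaussian prior with covariance $\sigma^2K/(n\lambda)$. Then the posterior contracts in $\|\cdot\|_\infty$ at the rate (11), uniformly over $\|f\|_{\mathcal C^s}\le1$.*

*Proofs.* See Appendix B. ∎

Stone's lower bounds, applied in one chart of $M$, show that (11) and (12) are the minimax rates.

### 4.3 Smooth Kernels Are Not Optimal

Now let $M=\mathbb S^d$, with uniform inputs. Let $N_m$ be the dimension of the harmonics of degree $m$, and define the effective dimension

$$\mathcal N(\lambda)=\sum_mN_m\frac{\widehat\psi_m}{\widehat\psi_m+\lambda}.$$

**Theorem 4.4.** *Let $\psi\in\Psi_\infty$ be arbitrary. Let $\lambda_n>0$ be deterministic, with $\mathcal N(\lambda_n)\le n/\log^2n$ for large $n$. Suppose that one of the two estimators, tuned by $\lambda_n$, satisfies (11) or (12) for some $s>0$. Then there is $c>0$ such that*

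$$\widehat\psi_{2m}\ge c\,\widehat\psi_m>0\qquad\text{for all even }m.$$

*In particular, the even eigenvalues decay at most polynomially, and the native space is not contained in every Sobolev space.*

*Proof.* See Appendix C. ∎

The restriction on $\lambda_n$ excludes only tunings whose effective dimension is nearly the sample size or larger. Those of Theorem 4.3 have $\mathcal N(\lambda)\lesssim n^{d/(2s+d)}$.

## 5 Parameterised Families and Their Uniform Rates

### 5.1 Neural Tangent Kernels

Consider a fully connected network with at least two layers, in the parametrisation of Holzmüller and Schölpple (2026). Let the activation be smooth on each open half-line, with polynomially bounded derivatives. Let $k$ be the lowest order of a derivative that jumps at zero, with $k=\infty$ if there is none. Their main theorem gives the following facts about the tangent kernel on $\mathbb S^D$.

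- Let $1\le k<\infty$. Suppose that the network has biases, or that it has at least three layers and an activation that is neither even nor odd. Then the native space is $H^{k-1/2+D/2}(\mathbb S^D)$.
- If $k=\infty$, the native space is contained in every Sobolev space.

The profile $\psi$ does not depend on $D$, so it lies in $\Psi_\infty$. If the biases are initialised with positive variance, $\psi$ is a power series in $(t+c)/(1+c)$, for some $c>0$, with radius of convergence at least 1. It is then smooth on $[-1,1)$, and every $M$ is admissible. Sections 3 and 4 give the following.

**Corollary 5.1.**

1. *In the first case, Theorems 4.2 and 4.3 hold with $\nu=k-1/2$. In particular, for ReLU, leaky ReLU and SELU networks, gradient flow stopped at time $(n/\log n)^{(d+1)/(d+2s)}$ attains (11). This holds for all $s<d+1$, and for all $s>0$ if $p$ is smooth.*
2. *In the second case, which includes tanh, GELU, SiLU and softplus, no tuning allowed in Theorem 4.4 attains (11) or (12) on the sphere, at any depth and for any $s>0$.*

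### 5.2 The Matérn Class

The Matérn kernel of order $\nu>0$, with the chordal distance, is positive definite in every dimension and smooth off the diagonal. Its native space on $\mathbb S^D$ is $H^{\nu+D/2}$ (Fuselier and Wright, 2012; Hubbert et al., 2023, Proposition 5.2). Theorems 4.2 and 4.3 therefore hold for every $M$ and every real $\nu>0$. The Gaussian kernel with a fixed bandwidth falls under Theorem 4.4 and is not optimal.

### 5.3 The $\mathcal F$-Class

The kernels of Alegría et al. (2021) have $\psi(t)\propto{}_2F_1(\alpha_1,\alpha_2;\alpha_1+\alpha_2+\nu;t)$, with positive parameters. Here $b_j\asymp(1+j)^{-1-\nu}$ and $\psi$ is analytic near $-1$. Theorems 4.2 and 4.3 again hold for every $M$.

## 6 Discussion

Within $\Psi_\infty$, identifying a Sobolev native space on a single sphere gives sharp uniform rates on all admissible manifolds. For wide networks, the results separate activations with a kink from smooth ones.

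Our statements concern the infinite-width limit, and the tuning in Theorem 4.3 uses $s$ and $d$. We have not treated manifolds with boundary, where the inversion in Appendix A does not apply. Theorem 4.4 does not quantify the loss for smooth kernels. It also does not cover data-dependent tuning, bandwidths that vary with $n$, or effective dimensions above $n/\log^2n$.

## Appendix A. Results on the Inverse Operator

### Proof of Proposition 3.2

Let $\chi$ be a smooth function, equal to 1 near $t=1$ and supported sufficiently close to that point. For $e\in\{0,1\}$, let $P_e$ be the operator on $M$ with kernel

$$\chi(x^\top y)\sum_{j\ge1,\ j\equiv e}b_j(x^\top y)^j .$$

This kernel is smooth off the diagonal. We first show that $P_e$ is elliptic with symbol in $S^{-2r}_{1,0}$.

*The symbol.* Take a chart $u\mapsto x(u)$ with metric matrix $\mathsf g_u$, and let $u$ range over a compact subset. Since $x^\top y=1-|x-y|^2/2$, Taylor's formula gives

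$$x(u)^\top x(u-z)=\exp\big(-z^\top\mathsf q(u,z)z\big)$$

for small $z$. Here $\mathsf q$ is smooth and uniformly positive definite, and $\mathsf q(u,0)=\mathsf g_u/2$. Let $\eta(u,z)$ be the product of the cutoff and the volume density. It is smooth, has small support in $z$, and satisfies $\eta(u,0)\asymp1$. Define

$$F(u,v,\epsilon)=\eta(u,\epsilon v)\exp\big(-v^\top\mathsf q(u,\epsilon v)v\big),\qquad0\le\epsilon\le1 .$$

Every derivative of $F$ in $(u,v,\epsilon)$ is bounded by a polynomial in $v$ times $e^{-c|v|^2}$. Hence every derivative of its Fourier transform $\widehat F$ in $v$ decays rapidly, uniformly in $u$ and $\epsilon$. The substitution $z=v/\sqrt j$ shows that the symbol of $P_e$ is

$$a(u,\xi)=\sum_{j\ge1,\ j\equiv e}b_j\,j^{-d/2}\,\widehat F\big(u,\xi/\sqrt j,\,j^{-1/2}\big).$$

Since $B_e(N)\lesssim N^{-\nu}$, dyadic summation gives, for $l\ge0$ and $L>l+2\nu$,

$$\sum_{j\ge1}b_j\,j^{-l/2}\big(1+|\xi|/\sqrt j\big)^{-L}\lesssim(1+|\xi|)^{-l-2\nu}. \tag{13}$$

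With $l=d+|\alpha|$, this yields $|\partial_u^{\alpha'}\partial_\xi^\alpha a|\lesssim(1+|\xi|)^{-2r-|\alpha|}$.

By (13) with $l=d+1$, replacing the last argument of $\widehat F$ by 0 changes $a$ by $O((1+|\xi|)^{-2r-1})$. The function $\widehat F(u,\cdot,0)$ is a positive Gaussian. Keeping only the terms $|\xi|^2\le j\le L|\xi|^2$ and using (7), we see that the modified sum is at least $c|\xi|^{-2r}$ for $|\xi|\ge1$. Thus $P_0$, $P_1$ and $P_0+P_1$ are elliptic.

*A parametrix for $T$.* In case (a), $T=P_0+P_1$ modulo a smoothing operator. Let $Q$ be a parametrix of $P_0+P_1$.

In case (b), put $Ju(x)=u(-x)$. Cutting off $\psi$ near $1$ and near $-1$ gives

$$T=P_0(\mathrm{Id}+J)+P_1(\mathrm{Id}-J)$$

modulo a smoothing operator. Each $P_e$ commutes with $J$, so by averaging it has a parametrix $Q_e$ that commutes with $J$. Then

$$Q=\tfrac14\big(Q_0(\mathrm{Id}+J)+Q_1(\mathrm{Id}-J)\big)$$

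is a two-sided inverse of $T$ modulo smoothing operators.

*Invertibility.* In both cases, $T:H^a\to H^{a+2r}$ is Fredholm and its null space consists of smooth functions. If $Tu=0$, then

$$0=\langle Tu,\bar u\rangle=\sum_jb_j\Big\|\int x^{\otimes j}u(x)\,d\omega(x)\Big\|^2 .$$

Infinitely many $b_j$ of each parity are positive, and $|x|=1$ on $M$. So $u$ is orthogonal to all polynomials, and $u=0$. By symmetry the cokernel is also trivial. Hence $A=T^{-1}$ exists, and $A-Q=(\mathrm{Id}-QT)A$ is smoothing.

It follows that $A$ has order $2r$. It is a symmetric, nonnegative isomorphism $H^r\to H^{-r}$, so its quadratic form is equivalent to $\|u\|_{H^r}^2$. Finally, an even function $\phi$ commutes with $J$. Each commutator with $\phi$ therefore lowers the order of the pseudodifferential factors of $Q$ by one, which proves Statement 2. ∎

## Appendix B. Results on Stability and Rates

We begin with two observations. First, take $\gamma=1$ in Lemma 4.1. The operator $G$ is symmetric, so $G\tau(x)=\int g_x\,d\tau$ for every finite measure $\tau$. Applying $T$ to the equation $\zeta Au+u\mu=\tau$ shows that $G\tau=(\zeta+T_\mu)^{-1}T\tau$. Consequently

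$$\zeta(\zeta+T_\mu)^{-1}u=u-G(u\mu),\qquad\text{and this equals }\zeta\,G(Au)\text{ if $u$ is smooth.} \tag{14}$$

Second, let $E$ have order $q$, and suppose that $\|u\|_{\mathcal C^a}\lesssim h^{s-a}$ for $a=q\pm\epsilon$ and some $\epsilon>0$. The interpolation inequality $\|v\|_\infty^2\lesssim\|v\|_{\mathcal C^{-\epsilon}}\|v\|_{\mathcal C^\epsilon}$ then gives

$$\|Eu\|_\infty\lesssim h^{s-q}. \tag{15}$$

We enlarge $\Lambda$, if necessary, so that $\omega$ is $(h,\Lambda)$-regular for all $h$.

### Proof of Theorem 4.2, Statement 1

We claim that

$$\|\zeta(\zeta+T_\mu)^{-1}\|_{C(M)\to C(M)}\le C\qquad\text{for }|\zeta|\ge h^{2r},\ |\arg\zeta|\le3\pi/4. \tag{16}$$

For $|\zeta|\le h_0^{2r}$, use (14) and Lemma 4.1 at the scale $|\zeta|^{1/(2r)}\ge h$. For larger $|\zeta|$, use

$$\|T_\mu(\zeta+T_\mu)^{-1}u\|_\infty\le\psi(1)\|(\zeta+T_\mu)^{-1}u\|_{L^2(\mu)}\lesssim|\zeta|^{-1}\|u\|_\infty .$$

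For $\lambda\le h_0^{2r}$, the ridge weights are $w_i(x)=g_x(x_i)/n$, with $\zeta=\lambda$. So Lemma 4.1 bounds the Lebesgue constant. For larger $\lambda$, use (4).

For gradient flow, let $\Gamma$ be the boundary of $\{|z|\ge1,\ |\arg z|\le3\pi/4\}$, oriented upwards. For an integer $q\ge0$, Cauchy's formula gives

$$(\mathrm{Id}+tT_\mu)^qe^{-tT_\mu}=\frac1{2\pi\mathrm i}\int_\Gamma(1-z)^qe^z\,(z+tT_\mu)^{-1}dz .$$

By (16), the resolvent in this integral has norm $O(1/|z|)$ when $0<t\le h^{-2r}$. Hence

$$\|(\mathrm{Id}+tT_\mu)^qe^{-tT_\mu}\|_{C(M)\to C(M)}\le C_q,\qquad0<t\le h^{-2r}. \tag{17}$$

Finally,

$$\hat f_\lambda^{\rm flow}=W\hat f_\lambda^{\rm ridge},\qquad W=\mathrm{Id}-e^{-T_\mu/\lambda}+\lambda\int_0^{1/\lambda}e^{-tT_\mu}dt, \tag{18}$$

and $\|W\|_{C(M)\to C(M)}\le C$ by (17). ∎

### Proof of Theorem 4.2, Statement 2

Let $|y_i|\le1$ and $\lambda<h^{2r}$. By separation, a sum of disjoint smooth bumps of width comparable to $h$ gives a function $u$ with $u(x_i)=y_i$, $\|u\|_\infty\le1$ and $\|u\|_{\mathcal C^a}\lesssim h^{-a}$ for each $a>0$. By (15), $\|Au\|_\infty\lesssim h^{-2r}$. The ridge estimator equals

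$$u-\lambda(\lambda A+\mu)^{-1}Au=u-h^{2r}(h^{2r}A+\gamma\mu)^{-1}Au,\qquad\gamma=h^{2r}/\lambda .$$

Lemma 4.1, with $\mu'=\omega$, bounds this uniformly in $\lambda$. The Gram matrix is invertible by Proposition 3.2, and the interpolant is the limit as $\lambda\to0$. ∎

### Proof of Theorem 4.3, Statements 1 and 2

Put $h=\lambda^{1/(2r)}$. Both $1/h$ and $nh^d$ lie between two positive powers of $n$.

*The design.* Take a maximal $h/4$-separated subset of $M$. Apply Chernoff's bound to the balls of radii $h/9$ and $h/4$ around its points. Outside an event of probability $O(h^{-d}e^{-cnh^d})$, each has empirical mass comparable to $h^d$. A ball of radius $\rho\in[h,1]$ contains at least $c(\rho/h)^d$ of the smaller balls, which are disjoint, and is covered by $C(\rho/h)^d$ of the larger ones. So $\mu$ is $(h,\Lambda)$-regular for a fixed $\Lambda$. By (4), the exceptional event contributes less than any power of $1/n$ to the risks, and we discard it.

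*The noise.* Take $G=(\lambda A+\mu)^{-1}$. The noise term of ridge regression is

$$Z(x)=n^{-1}\sum_ig_x(x_i)\varepsilon_i .$$

Given the design, $Z(x)$ is Gaussian with variance $O(1/(nh^d))$, by Lemma 4.1. By Statement 3 of that lemma, $\|Z\|_\infty$ is within $1/n$, in expectation, of a maximum over polynomially many points. Therefore, given the design,

$$\sup_x\mathbb E|Z(x)|\lesssim(nh^d)^{-1/2},\qquad\mathbb E\|Z\|_\infty\lesssim\Big(\frac{\log n}{nh^d}\Big)^{1/2}. \tag{19}$$

The noise term of gradient flow is $WZ$, by (18). Here $WZ(x)$ is the integral of $Z$ against a measure that depends only on the design and has bounded total variation. So $WZ$ also satisfies (19).

*The bias when $s<2r$.* Put $R=\lambda(\lambda+T_\mu)^{-1}$, which is uniformly bounded on $C(M)$ by (16). The bias of ridge regression is $-Rf$. That of gradient flow is $-e^{-T_\mu/\lambda}f$, and by (17) its uniform norm is at most $C_q\|R^qf\|_\infty$ for every $q$.

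Truncating frequencies at $1/h$ in charts gives a smooth $f_h$ with

$$\|f-f_h\|_\infty\lesssim h^s,\qquad\|f_h\|_{\mathcal C^a}\lesssim h^{\min(0,s-a)} .$$

By (14), Lemma 4.1 with $\mu'=\omega$, and (15),

$$\|Rf\|_\infty\lesssim\|f-f_h\|_\infty+\lambda\|Af_h\|_\infty\lesssim h^s .$$

*The bias of gradient flow when $p$ is smooth.* Let $P=p\omega$, and choose $q$ with $2rq>s$. Put $u_l=(\lambda p^{-1}A)^lf_h$ and $s'=\min(s,r)$. The operator $(p^{-1}A)^l$ has order $2rl$. So (15) gives

$$\|u_l\|_\infty\lesssim h^{s'}\quad(1\le l\le q),\qquad\|u_q\|_\infty\lesssim h^s .$$

By (14),

$$Ru_{l-1}=G(u_lP)=(\mathrm{Id}-R)u_l+e_l,\qquad e_l=G\big(u_l(P-\mu)\big).$$

Iterating this identity gives

$$R^qf_h=(\mathrm{Id}-R)^qu_q+\sum_{l=1}^qR^{q-l}(\mathrm{Id}-R)^{l-1}e_l .$$

Let $v_l=(\lambda A+P)^{-1}(u_l(P-\mu))$. Then $e_l=v_l+G(v_l(P-\mu))$. Lemma 4.1, with $\mu'=P$ and with $\mu'=\mu$, gives $\|e_l\|_\infty\lesssim\|v_l\|_\infty$.

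Now apply Lemma 4.1 with $P$ in place of $\mu$. It shows that $v_l(x)$ is an average of $n$ independent centred variables, bounded by $Ch^{s'-d}$ and with variance at most $Ch^{2s'-d}$. Bernstein's inequality and the same discretisation as for $Z$ yield

$$\mathbb E\|v_l\|_\infty\lesssim h^{s'}\Big(\frac{\log n}{nh^d}\Big)^{1/2}\lesssim(nh^d)^{-1/2}.$$

Thus, in all cases, the uniform norm of the bias contributes $O(h^s+(nh^d)^{-1/2})$ to the risk. Adding (19) and inserting the two choices of $h$ proves (11) and (12). ∎

### Proof of Theorem 4.3, Statement 3

The posterior is Gaussian, with mean $\hat f_\lambda^{\rm ridge}$ and covariance

$$\frac{\sigma^2}{n\lambda}\,\big(RK(\cdot,x')\big)(x)=\frac{\sigma^2}{n}\,g_{x'}(x).$$

On a regular design, Lemma 4.1 bounds its variances by $C/(nh^d)$, and the variances of its increments by $Ch^{-2r}|x-x'|^\beta$. By Dudley's entropy bound, the centred posterior has expected uniform norm $O((\log n/(nh^d))^{1/2})$, which is the rate in (11).

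Together with Statement 1 and Markov's inequality, this proves the claim: for every $L_n\to\infty$, the expected posterior mass at uniform distance more than $L_n(\log n/n)^{s/(2s+d)}$ from $f$ tends to zero. ∎

## Appendix C. Results on Smooth Kernels

### Proof of Theorem 4.4

Put $k=(n/\log n)^{1/(2s+d)}$ under (11), and $k=n^{1/(2s+d)}$ under (12). In both cases the assumed risk is $O(k^{-s})$. Write $\lambda=\lambda_n$ and let $n$ be large.

Let $\mathcal H$ be the native space, on which $T=T_\omega$ and $T_\mu$ are nonnegative operators. On noiseless data, the estimator is $a(T_\mu/\lambda)f$, where $a(t)=t/(1+t)$ or $a(t)=1-e^{-t}$. In both cases

$$0\le a(t)\le t,\qquad0\le1-a(t)\le1/(1+t).$$

We use the following bound of Oliveira (2010, Lemma 1). If $\xi_i$ are independent copies of a vector with $|\xi|^2\le N$ and $\|\mathbb E\,\xi\otimes\xi\|\le1$, then

$$\mathbb P\Big(\Big\|\frac1n\sum_i\xi_i\otimes\xi_i-\mathbb E\,\xi\otimes\xi\Big\|>t\Big)\le(2n)^2\exp\Big(-\frac{nt^2}{(16+8t)N}\Big).$$

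The bound is free of the dimension, so it extends to $\mathcal H$. By rotation invariance, $\xi=(T+\lambda)^{-1/2}K(\cdot,x)$ has squared norm $\mathcal N(\lambda)$ for every $x$. Hence the event

$$\Omega=\Big\{\tfrac12(T+\lambda)\preceq T_\mu+\lambda\preceq\tfrac32(T+\lambda)\Big\}$$

has probability at least $1/2$.

*Step 1: averaging over the design.* Let $\Theta f=\mathbb E[\hat f_\lambda\mid\Omega]$, where the data have regression function $f$. The linear operator $\Theta$ commutes with orthogonal transformations. By Schur's lemma, it acts on the harmonics of degree $m$ as a scalar $\theta_m$.

If $\widehat\psi_m=0$, then $\theta_m=0$. Otherwise $\theta_m=\mathbb E[\langle a(T_\mu/\lambda)Y,Y\rangle_{\mathcal H}\mid\Omega]$, where $Y$ is a harmonic of degree $m$ with $\|Y\|_{\mathcal H}=1$. The bounds on $a$ give

$$0\le\theta_m\le\frac{2\widehat\psi_m}{\lambda},\qquad0\le1-\theta_m\le\frac{2\lambda}{\lambda+\widehat\psi_m}. \tag{20}$$

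The risk bound implies $\|\Theta f-f\|_\infty\lesssim k^{-s}\|f\|_{\mathcal C^s}$. By Bernstein's inequality for spherical polynomials, every polynomial $F$ of degree at most $m$ then satisfies

$$\|\Theta F-F\|_\infty\lesssim\Big(\frac{1+m}k\Big)^s\|F\|_\infty. \tag{21}$$

So there is $c_1>0$ such that $\theta_m\ge1/2$ for $m\le c_1k$. By (20),

$$\widehat\psi_m\ge\lambda/4\qquad\text{for }m\le c_1k. \tag{22}$$

*Step 2: the noise limits the learned degrees.* Let $m$ be large and even, with $\widehat\psi_m\ge8\lambda$. By monotonicity, every real even polynomial $u$ of degree at most $m$ satisfies $\lambda\|u\|_{\mathcal H}^2\le\|u\|_2^2/8$. Put $v=u-a(T_\mu/\lambda)u$. On $\Omega$,

$$\|v\|_2^2\le2\langle(T_\mu+\lambda)v,v\rangle_{\mathcal H}\le2\lambda\|u\|_{\mathcal H}^2\le\tfrac14\|u\|_2^2,\qquad\|u\|_{L^2(\mu)}^2\le2\|u\|_2^2 .$$

Write $\langle\hat f_\lambda,u\rangle=\sum_i\alpha_iy_i$. Then $\sum_i\alpha_iu(x_i)=\langle u-v,u\rangle\ge\|u\|_2^2/2$. The Cauchy–Schwarz inequality gives, on $\Omega$,

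$$\operatorname{Var}\big(\langle\hat f_\lambda,u\rangle\mid x_1,\dots,x_n\big)\ge\frac{\sigma^2\|u\|_2^2}{8n}. \tag{23}$$

The even polynomials of degree at most $m/2$ form a space of dimension $N\asymp m^d$. Normalise its reproducing kernel at $x$ in $L^2$, and let $\varphi_x$ be the square of the result. Then

$$\|\varphi_x\|_1=1,\qquad\varphi_x(x)=N,\qquad\varphi_x(x')=\varphi_{x'}(x).$$

By Markov's inequality, the set $\{\varphi_x>N/2\}$ has measure at most $2/N$. We can therefore choose greedily at least $N/2$ points with $\varphi_x(x')\le N/2$ for every distinct pair. Polynomials of degree at most $m$ satisfy $\|u\|_\infty\lesssim m^{d/2}\|u\|_2$. So both $\|\varphi_x\|_2$ and $\|\varphi_x-\varphi_{x'}\|_2$ are at least $cm^{d/2}$ for these points.

Take $f=0$. By (23), and by Sudakov's minoration for the second line,

$$\sup_y\mathbb E|\hat f_\lambda(y)|\ge\mathbb E|\langle\hat f_\lambda,\varphi_x\rangle|\gtrsim\Big(\frac{m^d}n\Big)^{1/2},$$

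$$\mathbb E\|\hat f_\lambda\|_\infty\ge\mathbb E\max_x\,\langle\hat f_\lambda,\varphi_x\rangle\gtrsim\Big(\frac{m^d\log m}n\Big)^{1/2}.$$

Under either risk assumption, this forces $m\lesssim k$. Thus there is $C_1\ge c_1$ such that

$$\widehat\psi_m<8\lambda\qquad\text{for even }m\ge C_1k. \tag{24}$$

*Step 3: the eigenvalues cannot drop abruptly.* We claim that there is a fixed $\epsilon>0$ such that, for every large $n$, some even $m$ and $m'$ satisfy

$$c_1k/3\le m\le2C_1k,\qquad m'\ge(1+\epsilon)m,\qquad\widehat\psi_{m'}\ge\widehat\psi_m/64>0. \tag{25}$$

Let $m_0$ be the largest even degree with $\widehat\psi_{m_0}\ge8\lambda$. If there is none, or if $m_0<c_1k/3$, round $c_1k/2$ and $c_1k$ down to even integers $m$ and $m'$. Then (25) follows from (22), for any $\epsilon\le1/2$.

Otherwise $c_1k/3\le m_0<C_1k$, by (24). Put $m=m_0+2$ and $m'=m_0+2\lceil\epsilon m_0\rceil$. Since $\widehat\psi_m<8\lambda$, it suffices to show that $\widehat\psi_{m'}\ge\lambda/8$.

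Suppose not. By (20) and monotonicity, $\theta_l\ge3/4$ for even $l\le m_0$, and $\theta_l\le1/4$ for even $l\ge m'$. We test $\Theta$ on a version of Fejér's classical polynomial (Zygmund, 2002, Chapter VIII). Let $z=x^{(1)}+\mathrm ix^{(2)}$ be formed from the first two coordinates, so that $z^l$ is a spherical harmonic of degree $l$. Put

$$F=\sum_{l=\lceil\epsilon m_0\rceil}^{m_0/2}\frac{z^{m_0-2l}-z^{m_0+2l}}l .$$

The partial sums of $\sum_l\sin(lt)/l$ are uniformly bounded. By the maximum principle in $z$, $\|F\|_\infty$ is at most an absolute constant. The degree of $F$ is at most $2C_1k$, so (21) bounds $\|\Theta F\|_\infty$ independently of $\epsilon$. At $z=1$, however,

$$\Theta F=\sum_{l=\lceil\epsilon m_0\rceil}^{m_0/2}\frac{\theta_{m_0-2l}-\theta_{m_0+2l}}l\ge\frac12\log\frac1{3\epsilon}.$$

This is a contradiction for small $\epsilon$, and (25) follows.

*Step 4: propagation through the Schoenberg sequence.* Use (1)–(3) with $D=d$. Fix $\eta>0$ with $e^{-\epsilon/(2\eta)}\le1/128$. By (2), the indices with $j+1\le\eta m^2$ contribute at most $\widehat\psi_m/128$ to $\widehat\psi_{m'}$. By (25), and since $\pi_{j,m}\ge\pi_{j,m'}$,

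$$\sum_{j+1>\eta m^2,\ j\text{ even}}b_j\pi_{j,m}\ge\widehat\psi_m/128 .$$

Let $l\in[2C_1k,3C_1k]$ be even, so that $m\le l\lesssim m$. For large $n$, every index in this sum satisfies $j\ge4l$. Then (3) gives $\pi_{j,2l}\gtrsim\pi_{j,m}$. Therefore

$$\widehat\psi_{2l}\gtrsim\widehat\psi_m\ge\widehat\psi_l,\qquad\text{and}\qquad\widehat\psi_{2l}>0 .$$

As $n$ varies, the intervals $[2C_1k,3C_1k]$ cover all large $l$. By monotonicity, all even eigenvalues are positive, and the finitely many remaining degrees affect only the constant. This proves the doubling inequality.

Iterating it gives $\widehat\psi_l\gtrsim l^{-C}$ for even $l\ge2$. By the closed graph theorem, an inclusion $\mathcal H\subset H^a$ would give $\widehat\psi_l\lesssim l^{-2a}$, which is impossible for $2a>C$. ∎
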